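\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hp}{\hat p}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\LARGE The Critical Stream Length of Markov Based\\[4pt]
Stochastic Decoding of LDPC Codes}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stochastic decoders for low-density parity-check codes replace the real
messages of the sum-product algorithm by random bit streams. The Markov
based stochastic decoder of Noorshams and Iyengar uses streams of $2k$
bits, and on a fixed code it approaches sum-product as $k$ grows. We ask
how $k$ has to scale with the block length $n$. On trees of bounded
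variable degree, we show that the mean squared error is $O(n/k)$
uniformly over all channels, and that this order is exact. For regular
codes of logarithmic girth, used below the sum-product threshold, we
determine a critical length $k^*(n)$ up to a factor $n^{o(1)}$. Above it,
the decoder finds the codeword in $O(\log\log n)$ iterations. With
streams of polynomial length below it, the decoder does not output the
codeword even once in $\exp(n^c)$ iterations. The critical length lies
between $n^{2/3}$ and $n$, however high the signal to noise ratio. It is
not a power of $n$: the exponent $\log k^*(n)/\log n$ is a non-constant
periodic function of $\log\log n$. Finally, on very long codes the
decoder first corrects almost all bits and then loses them. Its bit error
rate rises abruptly to one half after $\Theta(\log k)$ iterations.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes owe much of their success to the
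sum-product (SP) algorithm, whose local computations do not depend on the
length of the code~\cite{Gallager,RU}. Stochastic decoders make these
computations cheaper still. Each wire carries a random bit stream, check
nodes become XOR gates, and variable nodes become
flip-flops~\cite{GR}. Their best known weakness is latching, in which
streams stop switching~\cite{Winstead}. Edge memories and noise dependent
scaling were introduced to counter it~\cite{Tehrani}, and descendants of
these designs have recently been applied to quantum codes~\cite{Cai}.

Most of the evidence for stochastic decoding comes from simulation.
Noorshams and Iyengar~\cite{NI} proposed a version suited to analysis,
the Markov based stochastic decoder (MbSD), in which every iteration uses
streams of $2k$ bits. Their guarantees compare it with SP on a fixed
graph, for a fixed received word, as $k\to\infty$. Density evolution has
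been used to study other imperfect decoders, including those with faulty
components~\cite{Varshney,Ngassa} and with saturated
messages~\cite{KRI}. For saturation the conclusion is favorable: when
variable degrees are at least three, a sufficiently large fixed
saturation level, with suitably clipped channel values, drives the
asymptotic bit error rate to zero.

Since $k$ sets the number of clock cycles per iteration, it is natural to
ask how it depends on the code. Does one stream length serve codes of all
lengths? If not, how fast must it grow, and can extra iterations make up
for short streams? We are not aware of earlier work on these questions.
Our main result answers them for regular codes of logarithmic girth.
There is a critical stream length $k^*(n)$, given by a formula in terms
of SP density evolution. It satisfies $n^{2/3}\le k^*(n)\le n$, and its
exponent oscillates forever. Extra iterations do not help, because a
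small number of flip-flops latch on the wrong value and their errors then
reproduce. We also prove a guarantee on trees that has optimal order and
no channel dependent constant.

Several of our tools have precedents. The doubly exponential decay of the
SP error probability, and its use for block error, are due to
Gallager~\cite{Gallager} and Lentmaier et al.~\cite{Lentmaier}. Butler
and Siegel~\cite{BS} study the exponential growth of the messages under a
Gaussian approximation. We need the large deviations of these messages,
which we derive by an argument of Cram\'er type. Moment bounds for
non-symmetric messages, and comparison with an auxiliary decoder whose
messages are true posteriors, appear in~\cite{KRI}. Our auxiliary decoder
is modeled on conditional sequential Monte Carlo~\cite{ADH}. In that
field, errors of order (number of steps)/(number of particles) are known
under uniform mixing-type assumptions~\cite{HR}. Here, averaging over the
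channel takes the place of such assumptions.

Section~\ref{SecSetup} recalls the two decoders, and
Section~\ref{SecResults} states our three theorems. They are proved in
Section~\ref{SecProof} from four lemmas, whose proofs occupy the
appendices.

\section{Background and Problem Setup}\label{SecSetup}

\subsection{Factor Graphs and the Sum-Product Algorithm}

Consider a factor graph with $n$ variable nodes in which every check has
degree at least two. A uniformly chosen codeword $X$ is sent over a
memoryless channel with output $Y$. Let $\alpha_i$ be the posterior
probability of $X_i=1$ given $Y_i$ alone, under a uniform prior. The
log-likelihood ratio (LLR) of a number $p\in[0,1]$ is $\log((1-p)/p)$.

In LLR form, SP works as follows. At time $0$ every variable sends its
channel LLR. A check whose other $r$ edges carry $H_1,\dots,H_r$ sends
the value $h$ with $\tanh(h/2)=\prod_j\tanh(H_j/2)$. At time $t+1$ a
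variable sends its channel LLR plus the check messages of time $t$ on its
other edges. Summing over all its edges gives the LLR of the marginal
$\mu_i^{t+1}$. We use some standard properties of the check rule. The
output $h$ is $1$-Lipschitz in each input, its sign is the product of the
input signs, and
\begin{equation}\label{EqCheck}
\min_j|H_j|-\log r\;\le\;|h|\;\le\;\min_j|H_j|,
\qquad e^{-h}\;\le\;\sum_j e^{-H_j}.
\end{equation}
All of these follow from the two-input formula
$e^{-h}=(e^{-H_1}+e^{-H_2})/(1+e^{-H_1-H_2})$.

\subsection{Markov Based Stochastic Decoding}

The basic element of MbSD is the equality operator of~\cite{NI}, which we
call a \emph{flip-flop}. It reads several streams of $2k$ bits. Its
initial state $W(0)$ is a fair \emph{coin}. At step $u$, the state $W(u)$
is the common value of the input bits if they all agree, and is $W(u-1)$
otherwise. The \emph{window} is $(W(k+1),\dots,W(2k))$, and the
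\emph{output} $\hp$ is the fraction of ones in the window.

At each time $t\ge0$, variable $i$ draws a fresh channel stream of $2k$
Bernoulli$(\alpha_i)$ bits. At time $0$ it sends this stream on all its
edges. A check sends on each edge the bitwise XOR of the streams on its
other edges. At time $t+1$, each edge $i\to a$ has a flip-flop that reads
the new channel stream of $i$ and the time $t$ streams from the checks
other than $a$. Its output $\hp$ is the \emph{message}, and the edge
transmits $2k$ fresh Bernoulli$(\hp)$ bits. One more flip-flop at $i$
reads the channel and all the checks. Its output $\hat\eta_i^{t+1}$ is
rounded to give the decision $\hat X_i^{t+1}$. We break ties at random,
and all coins and samples use independent randomness. A message is
\emph{hard} if it lies in $\{0,1\}$ and \emph{soft} otherwise.

Suppose the computation tree of a flip-flop has no repeated nodes. Given
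the channel outputs and the incoming messages, its inputs are independent
Bernoulli streams. Their parameters are $q_0=\alpha_i$ and
$q_1,\dots,q_d$, where each $q_b$ with $b\ge1$ results from applying the
SP check rule to the messages entering check $b$. Hence $W$ is a Markov
chain that moves from $0$ to $1$ with probability $f$, and from $1$ to
$0$ with probability $g$, where
\begin{equation}\label{EqFG}
f=\prod_{b=0}^d q_b,\qquad g=\prod_{b=0}^d(1-q_b).
\end{equation}
If $f+g>0$, its stationary probability $p=f/(f+g)$ is the SP variable
rule applied to the $q_b$~\cite[Lemma~1]{NI}. We write $h_b$ for the LLR
of $q_b$.

\section{Main Results}\label{SecResults}

\subsection{Tree-Structured Factor Graphs}

In our first result, the expectation is over the codeword, the channel
and the decoder.

\begin{theorem}[Trees]\label{ThmTree}
\begin{enumerate}[(a)]
\item On any tree with $n$ variable nodes of degree at most $d_v$, for
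any memoryless channel and all $i$, $t\ge1$ and $k\ge1$,
\[
\E\big[(\hat\eta_i^t-\mu_i^t)^2\big]\;\le\;6\cdot2^{d_v}\,\frac nk .
\]
\item On a path with $n$ variable nodes and all $\alpha_j=1/2$, at an end
node $i$ and for $t\ge n$,
\[
\E\big[(\hat\eta_i^t-\mu_i^t)^2\big]=\operatorname{var}(\hat\eta_i^t)
\;\ge\;\frac1{10}\min\Big\{1,\frac nk\Big\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
The bounds of~\cite{NI} involve a lower bound $c^*$ on $f+g$, which
depends on the received word. Part (a) needs no such quantity. Part (b)
also corrects the rates given there. The analysis in~\cite{NI} treats the
transmitted bits as independent, whereas they are independent only given
$\hp$. It arrives at the variance bound $(1+2/c^*)/k$. This cannot hold
on the long paths of part (b), where $c^*$ is an absolute constant. We do
not use those bounds.

\subsection{Regular Codes}

We now consider $(d_v,d_c)$-regular graphs, and put $l=d_v-1$ and
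$r=d_c-1$. Both decoders commute with adding a codeword, so on a
symmetric channel we may assume that $X=0$. Let $L_t$ be the
variable-to-check LLR of SP at time $t$ on the regular tree. In
particular, $L_0$ is the channel LLR.

\begin{assumption}\label{Ass}
The degrees satisfy $d_v,d_c\ge3$. The channel is symmetric, with
$\E e^{s|L_0|}<\infty$ for every $s>0$. It lies below the SP threshold,
that is, $\Prob(L_t\le0)\to0$.
\end{assumption}

\noindent
This covers the binary symmetric and the Gaussian channel at every
positive noise level below threshold. The degrees and the channel are
fixed from now on, and constants may depend on them. They enter the
answer through the limits
\begin{equation}\label{EqLimits}
w=\lim_{t\to\infty}l^{-t}\,\E|L_t|,\qquad
\psi(s)=-\lim_{t\to\infty}l^{-t}\log\E e^{-sL_t}\quad(0\le s\le1).
\end{equation}

\begin{lemma}\label{LemSP}
Under Assumption~\ref{Ass}, the following hold.
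\begin{enumerate}[(a)]
\item The limits~\eqref{EqLimits} exist, the second uniformly in $s$, and
$0<w<\infty$. The function $\psi$ is concave, with $\psi(s)=\psi(1-s)$,
$0\le\psi(s)\le ws$, $\psi(1/2)>0$, and $\psi(s)/s\to w$ as
$s\downarrow0$.
\item We have $L_t/l^t\to w$ in probability. For every $s>0$,
$\log\E e^{s|L_t|}\le(sw+o(1))\,l^t$.
\item Let $R(v)=\max_{1/2\le s\le1}\{sv+\psi(s)\}$. Uniformly for $v$ in
compact subsets of $[0,w)$,
\[
\Prob(L_t\le-v\,l^t)\;\ge\;\exp\big(-(R(v)+o(1))\,l^t\big).
\]
\end{enumerate}
\end{lemma}

\noindent
The proof is in Appendix~\ref{AppSP}. Let
$\cS=\{j\,l^t:1\le j\le l,\ t\ge0\}$. For $d_v=3$ this is the set of
powers of two. For $m>0$, let $N(m)$ be the least $N\in\cS$ with
$Nw\ge m$, and define
\begin{equation}\label{EqCritical}
\Phi(m)=\max_{1/2\le s\le1}\big\{sm+N(m)\,\psi(s)\big\},\qquad
\log k^*(n)=\inf\{m>0:\Phi(m)\ge\log n\}.
\end{equation}

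\begin{theorem}[Critical stream length]\label{ThmMain}
Suppose Assumption~\ref{Ass} holds. Consider $(d_v,d_c)$-regular graphs
with $n\to\infty$ variable nodes and girth at least $\gamma\log n$, for a
fixed $\gamma>0$. Fix $\delta\in(0,1)$ and let
$n^\delta\le k\le n^{1/\delta}$. There are a constant $c>0$ and a time
$T=\log_l\log n+O(1)$ for which the following hold.
\begin{enumerate}[(a)]
\item If $k\ge k^*(n)^{1+\delta}$, then with probability tending to one,
$\hat X^t=X$ for all $T<t\le\exp(n^c)$.
\item If $k\le k^*(n)^{1-\delta}$, then with probability tending to one,
$\hat X^t\ne X$ for all $1\le t\le\exp(n^c)$.
\item For all large $n$,
\[
k^*(n)=n^{\kappa(\log_l\log n)},
\]
where $\kappa$ is continuous, has period one, and takes values in
$[2/3,1]$. Moreover, $\kappa(\log_ly)=1$ for large $y$ if and only if
$y\in w\cS$. In particular, $\kappa$ is not constant.
\end{enumerate}
\end{theorem}

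\paragraph{Remarks:}
Regular graphs of logarithmic girth were constructed by
Gallager~\cite{Gallager}, and SP decodes them in $O(\log\log n)$
iterations~\cite{Lentmaier}. Part (b) concerns all iterations at once, so
no stopping rule can rescue MbSD. This includes stopping when the
syndrome vanishes.

Formula~\eqref{EqCritical} can be read as follows. A flip-flop may stay
at the wrong value for a whole iteration when $g$ is below $1/k$. This
happens when its wrong-signed input LLRs add up to about $\log k$. At
time $t$, messages are almost never much larger than $wl^t$, so $j$ wrong
inputs can achieve this only if $jl^tw\ge\log k$. The first such scale is
$N(\log k)$, and the event has probability about $e^{-\Phi(\log k)}$.
Decoding fails when the block is long enough to contain many such events.
The exponent oscillates because the available scales are discrete.

Our last result describes a fixed $k$ on an arbitrarily long code. Let
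$P_k(t)$ be the bit error probability of MbSD at time $t$ on a regular
graph of girth greater than $4t$. Put $\lambda=lr/2$, so that
$\lambda\ge2$.

\begin{theorem}[Loss of the codeword]\label{ThmForget}
Under Assumption~\ref{Ass}, there are integers $t_k$ with
\[
(1-o(1))\log_\lambda k\;\le\;t_k\;\le\;(3/2+o(1))\log_\lambda k
\]
and the following property. For every $\eps>0$ there is $C$ such that,
for all large $k$,
\[
P_k(t)\le\eps\quad\text{for }C\le t\le t_k-C,\qquad
|P_k(t)-1/2|\le\eps\quad\text{for all }t\ge t_k+C .
\]
Moreover, $\inf_{t\ge1}P_k(t)\ge k^{-3/2-o(1)}$.
\end{theorem}

\paragraph{Remarks:}
A stream length independent of $n$ therefore gives a small bit error
rate, provided the decoder is stopped in time. The finite horizon in
Theorem~2 of~\cite{NI} cannot be removed uniformly over codes, and the
longest uniform horizon has order $\log k$.

\section{Proof of the Main Results}\label{SecProof}

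Theorem~\ref{ThmTree} rests on a change of measure. The other two
theorems divide the run into two phases. The first lasts $O(\log\log k)$
iterations and ends with hard messages, a few of them wrong. In the
second, the channel no longer has any influence and the wrong messages
multiply. All three proofs use the following facts about one flip-flop,
which are proved in Appendix~\ref{AppFlip}.

\begin{lemma}\label{LemFlip}
A flip-flop with parameters~\eqref{EqFG} satisfies
$\Prob(\hp=1)\ge\frac12(1-g)^{2k}\ge\frac12-kg$. If $f+g>0$, then also:
\begin{enumerate}[(a)]
\item $\Prob(W(u)=1)=p+(1-f-g)^u(\frac12-p)$. In particular,
$|\E\hp-p|\le e^{-k(f+g)}$.
\item If the chain is started from its stationary law instead, then
$\E\hp=p$ and
\[
\frac{p(1-p)}k\le\operatorname{var}(\hp)\le\frac{2p(1-p)}{k(f+g)} .
\]
\item For $0<\eps\le1$,
\[
\Prob\big(|\hp-p|>\eps(1-p)\big)\le2e^{-\eps^2kg/64},\qquad
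\Prob\big(|\hp-p|>\eps p\big)\le2e^{-\eps^2kf/64}.
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{ThmTree}}

For part (a), restrict attention to the computation tree of
$\hat\eta_i^t$. Each variable $v$ in it contributes one flip-flop, except
for those at depth $t$, whose message is $\alpha_v$. The bits on this
tree can be generated from the top: the root is uniform, and the children
of each check are uniform subject to its parity constraint. Let $\Prob$
be the joint law of the bits, the channel outputs and the windows.

For a number $p$, write $p(1)=p$ and $p(0)=1-p$. Let $K_v$ be the law of
the window at $v$ given its parameters $f,g$, and let $\tilde K_v$ be the
corresponding law for the stationary chain. Define a second law $\Q$.
Under $\Q$ the bits and channel outputs are as before, and the windows
are drawn from the leaves upward with probabilities
\[
\tilde K_v(W)\,\frac{\hp(X_v)}{p(X_v)}.
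\]
These sum to one by Lemma~\ref{LemFlip}(b).

We claim that under $\Q$ the message of $v$ is the posterior probability
of $X_v=1$, given the channel outputs and windows in the subtree of $v$.
Suppose this holds below $v$. Apart from the window of $v$, these data
fall into $d+1$ groups: $Y_v$, and one group for each child check. The
groups are independent given $X_v$, and by induction the posterior given
group $b$ is $q_b$. So the posterior given all groups is $p$, and the
definition of $\Q$ makes sense almost surely. By Bayes' rule, the window
has law $\tilde K_v$ given the groups, and observing it turns the
posterior into $\hp$. This proves the claim.

Given $X_v=x$, group $b$ has density $2q_b(x)$ with respect to its
marginal law. The joint density of the groups with respect to the product
of their marginals is therefore $2^d(f+g)$. It follows that
\begin{equation}\label{EqGap}
\E_\Q\Big[\frac1{f+g}\Big]\le2^d .
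\end{equation}

Write $D$ for relative entropy, identifying a number in $[0,1]$ with its
Bernoulli law. By the chain rule and the claim,
\[
D(\Q\|\Prob)=\sum_v\E_\Q\big[D(\hp\|p)+D(\tilde K_v\|K_v)\big].
\]
We have $D(\hp\|p)\le(\hp-p)^2/(p(1-p))$, and this divergence vanishes
almost surely if $p\in\{0,1\}$. By Lemma~\ref{LemFlip}(b), its mean given
the groups is at most $2/(k(f+g))$. The laws $\tilde K_v$ and $K_v$
differ only through the law of $W(k+1)$. With $\rho=(1-f-g)^{k+1}$,
convexity gives
\[
D(\tilde K_v\|K_v)=D\big(p\,\|\,(1-\rho)p+\rho/2\big)
\le\rho\log2\le\frac1{k(f+g)} .
\]
Together with~\eqref{EqGap}, this yields
$D(\Q\|\Prob)\le3\cdot2^{d_v}n/k$.

Let $O$ consist of all channel outputs and windows in the computation
tree. The posterior of the root bit given $O$ is $\mu_i^t$ under $\Prob$
and $\hat\eta_i^t$ under $\Q$. Put $\Delta=(\hat\eta_i^t-\mu_i^t)^2$. The
chain rule and Pinsker's inequality give
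$D(\Q_O\|\Prob_O)+2\E_\Q\Delta\le D(\Q\|\Prob)$. Since $0\le\Delta\le1$,
\[
\E_\Prob\Delta\le2\E_\Q\Delta+2\int\big(\sqrt{d\Prob_O}-\sqrt{d\Q_O}\big)^2
\le2\E_\Q\Delta+2D(\Q_O\|\Prob_O)\le2D(\Q\|\Prob).
\]
This proves part (a).

Part (b) is the loss of heterozygosity familiar from the Wright--Fisher
model. The estimate is the last of $n$ successive outputs
$\hp_1,\dots,\hp_n$. With $\hp_0=1/2$, flip-flop $j+1$ has $p=\hp_j$ and
$f+g\ge1/2$. Its window is within total variation distance
$2^{-k-2}\le1/(4k)$ of the stationary one. By Lemma~\ref{LemFlip}(b), the
numbers $a_j=\E(1-2\hp_j)^2$ satisfy
\[
a_{j+1}\ge a_j+\frac{1-a_j}k-\frac1{4k},\qquad a_0=0 .
\]
Hence $a_n\ge\frac34(1-e^{-n/k})\ge\frac25\min\{1,n/k\}$. By symmetry,
$\E\hat\eta_i^t=\mu_i^t=1/2$, so the mean squared error is $a_n/4$.
\qed

\subsection{Proof of Part (c) of Theorem~\ref{ThmMain}}

We begin with this part because the others use its estimates. The
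function $N(\cdot)$ is nondecreasing and $\psi\ge0$, so
\begin{equation}\label{EqSlope}
\Phi(m+x)\ge\Phi(m)+x/2\qquad(x\ge0).
\end{equation}
Taking $s=1$ gives $\Phi(m)\ge m$. Consecutive elements of $\cS$ have
ratio at most two, so $N(m)w\le2m$ for $m\ge w$. Since
$\psi(s)\le w(1-s)$, we obtain
\begin{equation}\label{EqRange}
m\le\Phi(m)\le3m/2\qquad(m\ge w).
\end{equation}
The same bound on $\psi$ shows that $\Phi(m)=m$ for $m\in w\cS$. If
$m\notin w\cS$, then $N(m)w>m$. As $\psi(s)/(1-s)\to w$ for
$s\uparrow1$, it follows that $\Phi(m)>m$. Also, $\Phi$ is continuous at
such $m$. Finally, for $m\ge w$ we have $N(lm)=lN(m)$, and so
$\Phi(lm)=l\Phi(m)$.

For $y>w$, let $m^*(y)=\inf\{m:\Phi(m)\ge y\}$, which is at least $w$.
By~\eqref{EqSlope}, $m^*$ is $2$-Lipschitz. By~\eqref{EqRange},
$2y/3\le m^*(y)\le y$. The remaining observations show that
$m^*(ly)=l\,m^*(y)$, and that $m^*(y)=y$ exactly when $y\in w\cS$. Set
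$\kappa(\log_ly)=m^*(y)/y$. \qed

\subsection{Proof of Part (a) of Theorem~\ref{ThmMain}}

Let $p_t$ be the MbSD message at time $t$ on the regular tree. The next
lemma describes the end of the first phase. It is the core of the
argument, and is proved in Appendix~\ref{AppKey}.

\begin{lemma}\label{LemKey}
Suppose Assumption~\ref{Ass} holds. For every $A>0$ there is an integer
$C$ such that $T=\lceil\log_l\log k\rceil+C$ satisfies the following, for
each fixed $\delta\in(0,1/2]$ and all large $k$.
\begin{enumerate}[(a)]
\item $\Prob(p_T\ne0)\le\exp(-\Phi((1-\delta)\log k))$.
\item $\Prob(0<p_t<1)\le k^{-A}$ for all $t\ge T$.
\item Each of the numbers $\Prob(p_T=1),P_k(1),\dots,P_k(T)$ is at least
$\exp(-\Phi((1+\delta)\log k))$.
\end{enumerate}
\end{lemma}

Return to the setting of Theorem~\ref{ThmMain}, and take $T$ from the
lemma with $A=2/\delta$. For large $n$ the girth exceeds $4(T+1)$, so the
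lemma applies to every edge and every bit.

Let $\Omega$ be the event that every channel stream drawn up to time
$\exp(n^c)$ has both a zero and a one among its first $k$ bits. By
Assumption~\ref{Ass}, with probability tending to one all $n$ channel
LLRs have magnitude at most $\frac12\log k$. In that case each stream
fails the requirement with probability at most $2e^{-\sqrt k/2}$. Thus
$\Prob(\Omega)\to1$ if $c<\delta/2$.

On $\Omega$, once all messages are hard, the decoder obeys the following
\emph{hard rule} until time $\exp(n^c)$. Every check stream is constant.
A flip-flop whose check inputs agree outputs their common value, since it
reaches that value within $k$ steps and cannot leave it. A flip-flop
whose check inputs disagree never changes state, and outputs its coin.

Now suppose $k\ge k^*(n)^{1+\delta}$. Then
$(1-\delta/3)\log k>\log k^*(n)$, and~\eqref{EqSlope} gives
\[
\Phi\big((1-\delta/6)\log k\big)\ge\log n+(\delta/12)\log k .
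\]
By Lemma~\ref{LemKey}(a) and a union bound, all messages at time $T$ are
zero with probability at least $1-d_vk^{-\delta/12}$. Under the hard
rule, all later messages and decisions are then zero. \qed

\subsection{Proof of Part (b) of Theorem~\ref{ThmMain}}

Call an edge \emph{conflicted} at time $t$ if the check streams read by
its flip-flop are constant and not all equal. Appendix~\ref{AppPersist}
shows that conflicts sustain themselves.

\begin{lemma}\label{LemPersist}
For all $a,\gamma>0$ there is $b>0$ such that the following holds for
large $n$. Run the hard rule on a $(d_v,d_c)$-regular graph with
$d_v,d_c\ge3$ and girth at least $\gamma\log n$. Condition on any
messages at time $t-1$ that make at least $n^a$ edges conflicted at time
$t$. Then, with probability at least $1-\exp(-n^b)$, at least $n^b$ edges
are conflicted at every time from $t$ to $t+\exp(n^b)$.
\end{lemma}

Suppose $k\le k^*(n)^{1-\delta}$. Then $(1+\delta)\log k<\log k^*(n)$,
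and~\eqref{EqSlope} gives
\[
\Phi\big((1+\delta/2)\log k\big)\le\log n-(\delta/4)\log k .
\]
By Lemma~\ref{LemKey}(c), a given bit is wrong at a given time $t\le T$
with probability at least $k^{\delta/4}/n$. An edge is conflicted at time
$T+1$ if one specified message among the $lr$ that feed it equals one and
the others equal zero. By parts (a) and (c) of the lemma, this has
probability at least $k^{\delta/4}/(2n)$.

Each of these events depends only on a ball of radius $O(\log\log n)$.
A greedy choice gives $n/(\log n)^{O(1)}$ variable nodes whose balls are
disjoint, and the events at these nodes are independent. Binomial tail
bounds now show that, with probability tending to one, each of
$\hat X^1,\dots,\hat X^T$ contains an error and at least $k^{\delta/5}$
edges are conflicted at time $T+1$.

By Lemma~\ref{LemKey}(b), all messages at time $T$ are hard with
probability tending to one. Run the hard rule from these messages, using
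the decoder's coins. On $\Omega$ this run coincides with the decoder. By
Lemma~\ref{LemPersist}, with probability tending to one it has at least
$n^b$ conflicted edges at every time $T<t\le\exp(n^b)$. At a variable
with a conflicted edge, the decision flip-flop also sees disagreeing
inputs, so the decision is a fresh coin. Given $n^b$ conflicted edges,
the probability that $\hat X^t=0$ is therefore at most $2^{-n^b/d_v}$. A
union bound over $t\le\exp(n^c)$, with $c<\min\{b,\delta/2\}$, completes
the proof. \qed

\subsection{Proof of Theorem~\ref{ThmForget}}

Take $T$ from Lemma~\ref{LemKey} with $A=4$. For $t\le T$, the
computation tree has $(\log k)^{O(1)}$ nodes. Theorem~\ref{ThmTree}(a)
then gives $P_k(t)\le\Prob(\mu_i^t\ge1/4)+o(1)$. By
Lemma~\ref{LemSP}(b), this is at most $\eps$ when $t$ exceeds a constant
and $k$ is large.

For $t\ge T$, put $\beta_t=\Prob(p_t=1)$. Lemma~\ref{LemKey}
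and~\eqref{EqRange} give
\begin{equation}\label{EqSeed}
k^{-3/2-o(1)}\le\beta_T\le k^{-1+o(1)}.
\end{equation}
Outside an event of probability $O(k^{-4})$, a given flip-flop at time
$t+1$ is fed by hard messages and follows the hard rule. Hence, uniformly
in $t\ge T$,
\[
\beta_{t+1}=F_l(\beta_t)+O(k^{-4}),\qquad
P_k(t+1)=F_{l+1}(\beta_t)+O(k^{-4}),
\]
where
\[
F_d(\beta)=\frac{1-(1-y)^d+y^d}2,\qquad y=\frac{1-(1-2\beta)^r}2 .
\]
For $d\ge2$ we have
\begin{equation}\label{EqF}
F_d(\beta)=\frac{dr}2\beta+O(\beta^2),\qquad
|1-2F_d(\beta)|\le|1-2y|\le|1-2\beta|^2 .
\end{equation}

Fix a small constant $\beta^*>0$, and let $t_k$ be the first $t\ge T$
with $\beta_t\ge\beta^*$. By induction, for $T\le t<t_k$ we have
$\beta_t\ge k^{-2}$ and
$\beta_{t+1}=\lambda\beta_t(1+O(\beta_t))\ge\frac32\beta_t$. These
$\beta_t$ have bounded sum, so
$t_k=T+\log_\lambda(1/\beta_T)+O(1)$. With~\eqref{EqSeed}, this gives the
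stated range of $t_k$. In this period, $P_k(t+1)$ is within a constant
factor of $\beta_t$, which is $O((2/3)^{t_k-t})$.

At time $t_k$ we have $\beta^*\le\beta_{t_k}\le1/2$. From then on,
$|1-2\beta_{t+1}|\le|1-2\beta_t|^2+O(k^{-4})$. So $|1-2\beta_t|$ never
exceeds $1-2\beta^*$, and it falls below $\eps$ permanently after a
number of steps that does not depend on $k$. By~\eqref{EqF}, the same is
true of $|1-2P_k(t+1)|$. The lower bound on $\inf_tP_k(t)$ follows from
these estimates for $t>T$, and from Lemma~\ref{LemKey}(c) for $t\le T$.
\qed

\medskip
The last bound also applies to streams that are too short for
Theorem~\ref{ThmMain}(b). Lemma~\ref{LemFlip} gives
$P_k(t)\ge\frac12\E\alpha_i^{2k}>0$ for each fixed $k$. Hence
$P_k(t)\ge c'n^{-1/2}$ for all $k\le n^{1/4}$, with a constant $c'>0$.
For small $c$ and $t\le c\log n$, there are $n^{3/4}$ bits with disjoint
cycle-free computation trees. So for these $k$, with probability tending
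to one, block decoding fails at every $t\le c\log n$.

\section{Conclusion}

We have determined how the stream length of MbSD must grow with the code.
On trees of bounded variable degree, a length proportional to $n$ always
suffices and is sometimes needed. On regular codes of logarithmic girth,
block decoding has a critical length between $n^{2/3}$ and $n$, with a
periodic exponent. A fixed length gives a small bit error rate, but only
for $\Theta(\log k)$ iterations.

Theorems~\ref{ThmMain} and~\ref{ThmForget} are asymptotic, and they
concern the algorithm as specified in~\cite{NI}. The growth of errors in
the second phase uses the fact that every flip-flop restarts from a fair
coin. Our negative results therefore do not cover decoders that carry
their state from one iteration to the next. We have also not treated
noise dependent scaling or irregular codes.

\appendix

\section{Proof of Lemma~\ref{LemSP}}\label{AppSP}

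We use the symmetry of SP messages~\cite[Chapter~4]{RU}: for every
nonnegative $\varphi$, $\E\varphi(-L_t)=\E[e^{-L_t}\varphi(L_t)]$. Put
$M_t(s)=\E e^{-sL_t}$. Symmetry implies that $M_t(s)=M_t(1-s)\le1$ on
$[0,1]$, that $\Prob(L_t\le-x)\le e^{-x}$, and that
$M_t(1/2)\le2\sqrt{\Prob(L_t\le0)}$.

\paragraph{Parts (a) and (b).}
By~\eqref{EqCheck}, $\E|L_{t+1}|\le\E|L_0|+l\,\E|L_t|$. Hence
$l^{-t}(\E|L_t|+\E|L_0|)$ is nonincreasing, and $w$ exists and is finite.
Also by~\eqref{EqCheck}, $M_{t+1}(s)\le(rM_t(s))^l$ for $s\in[0,1]$.
Since $l\ge2$, the concave functions
\[
\psi_t(s)=-l^{-t}\log\big(r^2M_t(s)\big)
\]
are nondecreasing in $t$. Their limit $\psi$ is concave, symmetric and
nonnegative, and Jensen's inequality gives $\psi(s)\le ws$. So $\psi$ is
continuous on $[0,1]$, and the convergence is uniform by Dini's theorem.
Assumption~\ref{Ass} gives $M_t(1/2)\to0$. Therefore
$\psi(1/2)\ge\psi_t(1/2)>0$ for large $t$, and $w>0$.

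For $s>0$, let $\Gamma_t(s)=s^{-1}\log\E e^{s|L_t|}$. This is
nondecreasing in $s$ and tends to $\E|L_t|$ as $s\downarrow0$. Bounding
the minimum in~\eqref{EqCheck} by the average of its $r$ independent
terms gives $\Gamma_{t+1}(s)\le\Gamma_0(s)+l\,\Gamma_t(s/r)$. Thus, for
$t\ge u$,
\[
l^{-t}\Gamma_t(s)\le l^{-u}\big(\Gamma_u(sr^{u-t})+\Gamma_0(s)\big).
\]
Letting $t\to\infty$ and then $u\to\infty$ proves the moment bound in
(b). That bound implies $\E(l^{-t}|L_t|-w)^+\to0$. As the mean of
$l^{-t}|L_t|$ tends to $w$, we get $l^{-t}|L_t|\to w$ in $L^1$. Since
$\Prob(L_t\le-x)\le e^{-x}$, it follows that $l^{-t}L_t\to w$ in
probability.

Finally, fix $a>0$. For large $t$, the variable $\exp(-aL_t/l^t)$ has
second moment at most one. Hence $M_t(al^{-t})\to e^{-aw}$. At
$s=al^{-t}$ this gives
$\psi(s)/s\ge\psi_t(s)/s\to w-(2\log r)/a$. Since $\psi(s)/s$ is monotone
and $a$ is arbitrary, its limit at zero is $w$.

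\paragraph{Part (c).}
The probability is monotone in $v$ and $R$ is Lipschitz, so it is enough
to treat a fixed $v$. Fix $v'\in(v,w)$. Choose an integer $J$ and then a
small $\eps>0$ such that
\[
v'-2wl^{-J}-(J+1)\eps>v .
\]
Put $u=t-J$ and $\xi=-L_u/l^u$. Let $\mathcal F\subset[-w,w]$ be a finite
$\eps$-net containing $\pm w$, and define the cost
\[
c(y)=-l^{-u}\log\Prob(|\xi-y|\le\eps),\qquad y\in\mathcal F.
\]
By (b), the event $|\xi|>w+\eps$ contributes at most $\exp(-Al^u)$ to
$M_u(s)$, for any fixed $A$, all $s\in[0,1]$ and large $t$. Splitting the
rest of $M_u(s)$ according to the net gives the first inequality below.
The second follows from (b) and symmetry. For large $t$,
\[
\min_{y\in\mathcal F}\{c(y)-sy\}\le\psi(s)+2\eps\quad(0\le s\le1),
\qquad c(w)\le w+2\eps .
\]

Minimize the mean cost over probability distributions on $\mathcal F$
with mean at least $v'$. By linear programming duality, the optimal value
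is
\[
\sup_{s\ge0}\Big(sv'+\min_y\{c(y)-sy\}\Big).
\]
For $s\le1$, the expression is at most $sv'+\psi(s)+2\eps$. By the
symmetry of $\psi$, this is at most $R(v')+2\eps$. For $s\ge1$, taking
$y=w$ bounds the expression by $v'+2\eps\le R(v')+2\eps$. Some optimal
distribution has at most two atoms. Round their weights to multiples of
$l^{-J}$, in the direction that does not increase the cost. This gives
points $y_1,\dots,y_{l^J}\in\mathcal F$ with average at least
$v'-2wl^{-J}$ and average cost at most $R(v')+2\eps$.

Starting from the root of the computation tree of $L_t$, select one child
of each check, and continue from the selected variables for $J$ levels.
The result is an $l$-ary skeleton with $l^J$ leaves at time $u$. Require
that the $i$th leaf satisfy $|\xi-y_i|\le\eps$. This has probability at
least $\exp(-(R(v')+2\eps)l^t)$. Require also that every unselected child
of a skeleton check have LLR at least $(w-\eps)l^{u'}$, where $u'$ is its
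time, and that the channel LLRs at internal skeleton nodes have magnitude
at most $\eps l^u$. These further requirements are independent of the
first and have probability tending to one.

On this event, by~\eqref{EqCheck}, each skeleton check clips its selected
input at a level of at least $(w-\eps)l^{u'}$, up to an additive error
$\log r$. It follows by induction that, at height $j$ in the skeleton,
the quantity $-L/l^{u+j}$ is within $(j+1)\eps$ of the average of the
$y_i$ below that node. At the root this gives $L_t\le-vl^t$. Letting
$\eps\downarrow0$ and then $v'\downarrow v$ completes the proof. \qed

\section{Proof of Lemma~\ref{LemFlip}}\label{AppFlip}

The first bound is the probability that the coin is one and the chain
never moves. Part (a) is the solution of the two-state recursion. Part
(b) follows by summing the stationary covariances
$p(1-p)(1-f-g)^{|u-u'|}$, which are nonnegative since $f+g\le1$.

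For (c), by symmetry it suffices to prove the first inequality. We may
assume $\eps kg\ge2$, since otherwise the bound exceeds one. Let
$V_u=1-W(u)$ and
\[
B=(f+g)\sum_{u=k+1}^{2k}V_u-kg=k(f+g)(p-\hp).
\]
The event in question is $|B|>\eps kg$. Since
$\E[V_{u+1}-V_u\mid V_u]=g-(f+g)V_u$, the martingale sum
\[
Z=\sum_{u=k+1}^{2k}\big(V_{u+1}-\E[V_{u+1}\mid V_u]\big)
\]
satisfies $|Z-B|\le1$, where we run the chain for one extra step. Its
increments are bounded by one. The sum of its conditional variances
satisfies
\[
\langle Z\rangle\le\sum_{u=k+1}^{2k}(g+fV_u)\le2kg+B\le3kg+|Z| .
\]
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives the usual bound
$\E\exp(\pm\theta Z-\theta^2\langle Z\rangle)\le1$ for $0\le\theta\le1$.
Take $\theta=\eps/16$. On the event in question $|Z|\ge\eps kg/2$, and so
\[
\theta|Z|-\theta^2\langle Z\rangle
\ge\theta(1-\theta)|Z|-3\theta^2kg\ge\eps^2kg/64 .
\]
Apply Markov's inequality for each sign. \qed

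\section{Proof of Lemma~\ref{LemKey}}\label{AppKey}

Write $z=\log k$, and let $H_t$ be the LLR of $p_t$. We run both decoders
on the same channel outputs. A quantity is \emph{negligible} if it is
$O(k^{-A'})$ for every $A'$. For each fixed $\eps>0$, the probability
that a channel LLR exceeds $\eps z$ in magnitude is negligible.

\subsection{Tracking the Sum-Product Messages}

Fix $\delta\in(0,1)$ and $\eps>0$. We first show that if
$wl^t\le(1-\delta)z$, then outside an event of negligible probability,
\begin{equation}\label{EqTrack}
|H_t-L_t|\le1\qquad\text{and}\qquad|H_t|\le wl^t+\eps z .
\end{equation}
We may assume $(l+1)\eps\le\delta/4$. The computation tree has $z^{O(1)}$
nodes. By Lemma~\ref{LemSP}(b), for each fixed $s>0$ and uniformly in
$u\le t$,
\[
\Prob(|L_u|>wl^u+\eps z/2)\le\exp(-s\eps z/2+o(z)).
\]
So we may assume that every SP message of every time $u$ in the tree has
magnitude at most $wl^u+\eps z/2$. We may also assume that every channel
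LLR has magnitude at most $\eps z$.

Proceed upward through the tree. Suppose the MbSD messages entering a
flip-flop's checks are within one of their SP values. Then
$\sum_{b=0}^l|h_b|\le(1-3\delta/4)z$, and for large $k$,
\[
\min\{f,g\}\ge2^{-l-1}e^{-\sum_b|h_b|}\ge k^{-1+\delta/2}.
\]
Apply Lemma~\ref{LemFlip}(c) with relative error $k^{-\delta/8}$. Except
with negligible probability, the LLRs of $\hp$ and $p$ differ by at most
$4k^{-\delta/8}$. Both SP rules are $1$-Lipschitz in each input, so the
accumulated error at any node is at most $z^{O(1)}k^{-\delta/8}<1$. This
continues the induction and proves~\eqref{EqTrack}.

\subsection{Proof of Part (a)}

The argument works for any fixed $C$ above a constant that does not
depend on $\delta$. Put $m=(1-\delta)z$ and $\eps=\delta/(8l)$. Let
$\tau$ be the last time with $wl^\tau<m$. Then $0<T-\tau=O(1)$.

Call a flip-flop \emph{blocked} if $g<k^{-1+\delta/2}$. A message of time
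$\tau$ is \emph{good} if it satisfies~\eqref{EqTrack}. A later message is
good if the $lr$ messages feeding it are good, its flip-flop is not
blocked, and $1-\hp\ge(1-p)/2$. For $s\in[1/2,1]$, define
\[
\phi_t(s)=\E\big[e^{-sH_t};\text{ the message is good}\big].
\]
We have $\phi_\tau(s)\le e\,M_\tau(s)$. A good message at a later time
satisfies $e^{-H}\le2\hp/(1-p)$. For a flip-flop that is not blocked,
Lemma~\ref{LemFlip}(a) bounds the conditional mean of $2\hp/(1-p)$ by
$2f/g+2k\exp(-k^{\delta/2})$. Now $f/g=\exp(-\sum_bh_b)$. Jensen's
inequality, \eqref{EqCheck} and independence therefore give
\[
\phi_{t+1}(s)\le2\big(r\phi_t(s)\big)^l+\text{negligible}.
\]
Only boundedly many steps are involved. So, uniformly in $s\in[1/2,1]$,
\begin{equation}\label{EqMoment}
\phi_t(s)\le\exp\big(-l^t\psi(s)+o(z)\big),\qquad\tau\le t\le T.
\end{equation}

Next we bound the probability that a flip-flop at time $t+1$, where
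$\tau\le t<T$, is fed by good messages and is blocked. We may assume
$|h_0|\le\eps z$. Let $I=\{b\ge1:h_b<0\}$ and $j=|I|$. Since
$-\log g=\sum_b\log(1+e^{-h_b})$, blocking implies, for large $k$,
\begin{equation}\label{EqBlocked}
-\sum_{b\in I}h_b\ge m+\delta z/4 .
\end{equation}
This forces $jl^tw\ge m$. For $t>\tau$, it does so because $j\ge1$. For
$t=\tau$, it does so because $|h_b|\le wl^\tau+\eps z$. As $jl^t\in\cS$,
we conclude that $jl^t\ge N(m)$.

Let $s$ attain the maximum in $\Phi(m)$. For each fixed set $I$ with
$|I|\,l^t\ge N(m)$, Markov's inequality and~\eqref{EqMoment} bound the
probability of~\eqref{EqBlocked} with good inputs by
\[
e^{-s(m+\delta z/4)}\big(r\phi_t(s)\big)^{|I|}
\le\exp\big(-\Phi(m)-\delta z/8+o(z)\big).
\]
There are boundedly many sets $I$, and boundedly many nodes at times from
$\tau$ to $T$. The other ways of failing to be good have negligible
probability, by~\eqref{EqTrack} and Lemma~\ref{LemFlip}(c). Hence the
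message at time $T$ is good except with probability $o(e^{-\Phi(m)})$.

Finally, $p_T\ne0$ implies $e^{-H_T}\ge1/k$. So the probability that
$p_T$ is good and nonzero is at most $\sqrt k\,\phi_T(1/2)$. If
$l^C\psi(1/2)\ge3$, this is at most $k^{-2}$ for large $k$, which is
$o(e^{-\Phi(m)})$ by~\eqref{EqRange}.

\subsection{Proof of Part (b)}

Let $\sigma_t=\Prob(0<p_t<1)$. We claim that, uniformly in $t$,
\begin{equation}\label{EqSoft}
\sigma_{t+2}\le(lr)^4\sigma_t^2+4(lr)^2k^{-1/2}\sigma_t+\text{negligible}.
\end{equation}
Consider the top two levels of the computation tree, which are fed by
$(lr)^2$ independent messages of time $t$. We may assume that all channel
parameters in these levels lie in $[\vartheta,1-\vartheta]$, where
$\vartheta=1/(2\sqrt k)$. A flip-flop fed only by hard messages then has
a soft output with probability at most $e^{-\vartheta k}$. The first term
in~\eqref{EqSoft} covers the case of two or more soft messages at time
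$t$. It remains to treat exactly one.

The flip-flop fed by that message has at least one constant check input,
because $l\ge2$. So $fg=0$, and its state changes at most once, in a
known direction. A given soft output $j/k$ requires this change to occur
at a specified step later than $k$. This has probability at most
$\max_xx(1-x)^k\le1/k$.

Suppose this output is $j/k$ and the other outputs of time $t+1$ are
hard. The root then has one check input with parameter $j/k$ or $1-j/k$,
and its other check inputs are constant. If the constant inputs disagree,
its output is hard. If they agree, one of $f,g$ is zero and the other is
at least $\vartheta\min\{j,k-j\}/k$. A soft output then requires the
chain to avoid its absorbing state for $k$ steps. In total, the root is
soft with probability at most
\[
\frac1k\sum_{j=1}^{k-1}e^{-\vartheta\min\{j,k-j\}}
\le\frac2{k\vartheta}=\frac4{\sqrt k},
\]
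up to a negligible term. This proves~\eqref{EqSoft}.

By part (a) with $\delta=1/2$, we have $\sigma_t\le k^{-1/2}$ at two
consecutive times $\log_lz+O(1)$. From then on, \eqref{EqSoft} reduces
$\sigma_t$ by a factor $O(k^{-1/2})$ every two steps, up to a negligible
term. Increasing $C$ by a constant depending on $A$ gives (b).

\subsection{Proof of Part (c)}

Put $m=(1+\delta)z$, and write $N=N(m)=jl^t$ with $2\le j\le l$. By the
minimality of $N$, we have $wl^t<m$. Hence $wl^{t-1}\le3z/4$,
and~\eqref{EqTrack} applies at time $t-1$. Also $1\le T-t=O(1)$ if $C$ is
large. Set $v=(1+\delta/2)z/N$. This stays in a compact subset of
$(0,w)$, and
\begin{equation}\label{EqCost}
NR(v)=\max_{1/2\le s\le1}\big\{s(1+\delta/2)z+N\psi(s)\big\}
\le\Phi(m)-\delta z/4 .
\end{equation}

We need a one-sided estimate. Suppose the $l$ check inputs of a flip-flop
have a common sign and magnitude at least $x$, where $x=\Theta(z)$. Then
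with probability $1-o(1)$ its output has that sign and magnitude at least
$lx-3\sqrt z$. To see this, take the sign to be positive. With
probability $1-o(1)$ we have $|h_0|\le\sqrt z$, and then
$g\ge2^{-l-1}e^{-\sqrt z}$. Lemma~\ref{LemFlip}(a) gives
$\E\hp\le2e^{-lx+\sqrt z}$, and Markov's inequality proves the estimate.

Let $e_{t-1}=1$ and $e_{u+1}=l(e_u+\log r)+3\sqrt z$. For
$t-1\le u\le T$ we have $e_u=O(\sqrt z)$. Call a message of time $u$
\emph{right} if $H_u\ge vl^u-e_u$, and \emph{wrong} if
$H_u\le-vl^u+e_u$. By~\eqref{EqTrack} and Lemma~\ref{LemSP}, a message of
time $t-1$ is right with probability $1-o(1)$. It is wrong with
probability at least $\exp(-l^{t-1}R(v)-o(z))$.

By~\eqref{EqCheck} and the one-sided estimate, a message of any time
$u\in[t-1,T]$ is right with probability $1-o(1)$. For $u\ge t+1$, a right
message has LLR greater than $z$. It is therefore smaller than $1/k$, and
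so equals zero.

Now let each check below a flip-flop of time $t$ have one wrong input and
$r-1$ right inputs. The same estimate shows that a message of time $t$ is
wrong with probability at least $\exp(-l^tR(v)-o(z))$. Next, let $j$ of
the checks below a flip-flop of time $t+1$ each have one wrong input and
$r-1$ right inputs. This has probability at least $\exp(-NR(v)-o(z))$,
and it forces
\[
g\le\exp\big(-vN+O(\sqrt z)\big)=o(1/k).
\]
By Lemma~\ref{LemFlip}, the output is then one with probability at least
$1/3$. This applies both to an edge flip-flop and to a decision
flip-flop.

For $t+1\le u<T$, a check with one input equal to one and the rest equal
to zero forces $g=0$. Hence $\Prob(p_{u+1}=1)$ and $P_k(u+1)$ are both at
least $\Prob(p_u=1)/3$. In view of~\eqref{EqCost}, this proves the bound
for $\Prob(p_T=1)$, and for $P_k(u)$ with $t<u\le T$.

It remains to treat $u\le t$. On the tree code, SP at time $t$ is the
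optimal decision rule based on the channel outputs to depth $t$. So
$P_k(u)$ is at least its error probability. For large $k$, SP errs if the
root has channel LLR at most $\sqrt z$, and each of its $l+1$ checks has
one input at most $-vl^{t-1}$ and the others at least $vl^{t-1}$. By
Lemma~\ref{LemSP}, this has probability at least
$\exp(-(l+1)l^{t-1}R(v)-o(z))$. Since $(l+1)l^{t-1}\le2l^t\le N$,
inequality~\eqref{EqCost} completes the proof. \qed

\section{Proof of Lemma~\ref{LemPersist}}\label{AppPersist}

The \emph{successors} of a variable-to-check edge are the $lr$ edges
whose flip-flops it feeds. Let $U$ be a set of edges conflicted at time
$t$, chosen on the basis of the messages before time $t$. Suppose their
sets of successors are disjoint. We claim that, with conditional
probability at least
\begin{equation}\label{EqHoeffding}
1-\exp\big(-|U|/(2l^2r^2)\big),
\end{equation}
at least $\frac32|U|$ of these successors are conflicted at time $t+1$.

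To prove the claim, condition on all coins of time $t$ outside $U$. By
disjointness, whether a successor of $e\in U$ is conflicted then depends
only on the coin of $e$. Flipping that coin flips exactly one of the
successor's $l\ge2$ check inputs. So the successor is conflicted for at
least one of the two values of the coin. The numbers of conflicted
successors of the edges in $U$ are thus independent, lie in $[0,lr]$, and
have mean at least $lr/2\ge2$. Hoeffding's inequality
gives~\eqref{EqHoeffding}.

Choose $\tau=\lfloor a_1\log n\rfloor$, with $a_1>0$ so small that
$4\tau$ is less than the girth and $M=(3/2)^\tau$ is at most $n^a$. Then
choose $\tau'=\lfloor a_2\log n\rfloor\le\tau$, with $a_2>0$ so small
that any $M$ edges include $\sqrt M$ whose variable nodes are at mutual
distance greater than $4\tau'+2$. A greedy selection shows that this is
possible.

Suppose at least $M$ edges are conflicted at some time, and select at
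least $\sqrt M$ separated ones. Each of them founds a family, whose next
generation consists of the conflicted successors of its current members.
Within a family, the sets of successors are disjoint for $\tau$ steps,
since a coincidence would create a cycle of length at most $4\tau$.
Between families they are disjoint for $\tau'$ steps, by separation.

For the first $\tau'$ steps, apply the claim to the union of the
families. If every application succeeds, some family then has at least
$(3/2)^{\tau'}$ members. For the remaining $\tau-\tau'$ steps, apply the
claim to that family alone. If these applications succeed too, at least
$M$ edges are conflicted after $\tau$ steps, and we can start again.

Throughout such a round, the set being followed has at least
$\min\{\sqrt M,(3/2)^{\tau'}\}\ge n^{2b}$ edges, for some $b>0$. So a
round fails with probability at most $\tau\exp(-n^{2b}/(2l^2r^2))$. A
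union bound over $\exp(n^b)$ rounds proves the lemma. \qed

\end{document}
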